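\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\sq}{s_{\QQ}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\pe}{\mathfrak{e}}
\newcommand{\po}{\mathfrak{o}}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Representing polyhedra over the rationals]{Polynomial inequalities
with rational coefficients representing polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

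\begin{abstract}
We construct an $n$-dimensional simplex, with irrational algebraic data, that
can be described by $2n$ polynomial inequalities with rational coefficients
but not by fewer, although $n$ inequalities with real coefficients suffice.
This is the worst case: an $n$-dimensional polyhedron in $\R^n$ that is
described by finitely many polynomial inequalities with rational coefficients
is described by $2n$ of them. For pointed polyhedral cones with such a
description the optimal bound is $2n-1$. We also characterise the
$n$-dimensional polytopes for which such a description exists.
\end{abstract}

\maketitle

\section{Introduction}

The theorem of Br\"ocker and Scheiderer (see \cite{Sch89}, \cite{Bro91},
\cite{BCR}) says that a set of the form
\[
 \Pol(\pp_1,\dots,\pp_N):=\{x\in\R^n:\pp_1(x)\ge0,\dots,\pp_N(x)\ge0\},
 \qquad \pp_i\in\R[x],
\]
can always be rewritten with $N\le n(n+1)/2$. Polyhedra need far fewer
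inequalities. Bernig \cite{Ber} described convex polygons by two. Gr\"otschel
and Henk \cite{GH} observed that an $n$-dimensional polytope needs at least
$n$. Bosse, Gr\"otschel and Henk \cite{BGH} constructed representations by
$2n-2$ polynomials for pointed cones, $2n-1$ for polytopes and $2n$ for
polyhedra, using essentially two polynomials for each dimension of faces, and
they conjectured that $n$ is the true value for polytopes. Averkov and Henk
confirmed this for simple polytopes \cite{AH11} and in dimension three
\cite{AH09}, and Averkov and Br\"ocker \cite{AB} proved it for all polyhedra.

It is remarked in \cite[Section 3]{BGH} that the constants of the construction
can be made rational when the input is rational. Here we ask only that the
\emph{output} be rational, or equivalently that the inequalities have integer
coefficients. Many irrational polytopes have such a description, for instance
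the interval $[-\sqrt2,\sqrt2]$ and the regular polygons circumscribed about
the unit circle and touching it at $(1,0)$. The interval $[\sqrt2,3]$ has one
too, but it needs two inequalities, and $[-2,\sqrt2]$ has none. The theory of
stability indices covers the ground field $\QQ$ (see \cite[Chapter VI]{ABR}):
the index of the rational function field rises from $n$ to $n+1$, and for
closed sets the resulting bound is quadratic in $n$. Other questions of descent
to $\QQ$ are treated in \cite{Sch16} for sums of squares, in \cite{KOP} for
certificates of non-negativity, and in \cite{FG} for algebraic sets. We do not
know of earlier results on the number of such inequalities for polyhedra. We
show that it is exactly $2n$ in the worst case. So the conjecture of \cite{BGH}
fails over $\QQ$ by a factor of two, and their bound for polyhedra, which is
not optimal over $\R$, is the correct one over $\QQ$.

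We need a little notation. A polynomial is called \emph{rational} if its
coefficients lie in $\QQ$. A \emph{rational representation} of $P\subset\R^n$
is an identity $P=\Pol(\pp_1,\dots,\pp_N)$ with rational polynomials $\pp_i$,
and $\sq(P)$ denotes the least possible $N$.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ there are an $n$-dimensional simplex $S\subset\R^n$ and an
$n$-dimensional simplicial cone $C\subset\R^n$ with apex at the origin that
have rational representations and satisfy
\[
 \sq(S)=2n,\qquad \sq(C)=2n-1.
\]
\end{theorem}

The simplex is explicit. With distinct primes $q_1,\dots,q_n$ put
\begin{equation}\label{eq:horner}
 \alpha_k=q_k-\sqrt{q_k},\qquad l_0=1,\qquad
 l_k=x_k+\alpha_k\,l_{k-1}\quad(1\le k\le n).
\end{equation}
Then $S$ is cut from $\Pol(l_1,\dots,l_n)$ by one rational halfspace. No
polyhedron with a rational representation behaves worse.

\begin{theorem}\label{thm:upper}
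Let $P\subset\R^n$ be an $n$-dimensional polyhedron that has a rational
representation. Then $\sq(P)\le2n$. If $P$ is a pointed cone with apex at the
origin, then $\sq(P)\le2n-1$.
\end{theorem}

The proof also shows which polytopes occur. Let $\Qbar\subset\CC$ be the field
of algebraic numbers and $\Gamma=\operatorname{Gal}(\Qbar/\QQ)$. This group
acts on algebraic points, on polynomials with algebraic coefficients, and on
complex affine subspaces defined by algebraic equations. Images under $\Gamma$
are called \emph{conjugates}. For $b\in P$ let $F_P(b)$ be the smallest face of
$P$ containing $b$. Consider the following condition on a full-dimensional
polyhedron $P$.
\begin{itemize}
\item[(G)] The facet hyperplanes of $P$ have algebraic equations. Moreover, if
$\sigma\in\Gamma$ and $a,b$ are algebraic points such that $a,b,\sigma a,\sigma
b$ all lie in $P$, then $a\in F_P(b)$ implies $\sigma a\in F_P(\sigma b)$.
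\end{itemize}

\begin{theorem}\label{thm:criterion}
An $n$-dimensional polytope $P\subset\R^n$ has a rational representation if and
only if it satisfies {\rm(G)}.
\end{theorem}

\begin{corollary}\label{cor:totally}
Let $P\subset\R^n$ be an $n$-dimensional polytope whose facet hyperplanes are
defined over a totally real number field. Then $P$ has a rational
representation if and only if no conjugate of a facet hyperplane meets the
interior of $P$.
\end{corollary}

For example, the conjugates of the edges of the regular $m$-gon whose vertices
are the $m$-th roots of unity include diagonals unless $m\in\{3,4,6\}$. So this
polygon has a rational representation only for these three values of $m$.

Section 2 contains the lower bound and the necessity of (G). The lower bound
refines the count along a flag of faces in \cite[Proposition 2.1]{GH}, and
summing losses along a flag is also the principle of Scheiderer's examples
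\cite{Sch89}. For the upper bound we follow \cite{BGH} in passing to a cone $C$
and using two families of polynomials. In Section 3 we construct $n$ rational
polynomials that confine the solution set to a thin neighbourhood of $C\cup-C$.
In Section 4 we remove the rest of this neighbourhood with $n$ more. The main
difficulty is that a conjugate of the span of a face need not span a face, and
need not even be real. Section 5 lists some open questions.

\section{Conjugating faces}

A complex affine subspace is called \emph{real} if it is invariant under
complex conjugation, and we then identify it with its set of real points. We
put $\dim\emptyset=-1$.

Let $P\subset\R^n$ be an $n$-dimensional polyhedron with a flag of faces
\[
 \emptyset=F_{-1}\subset F_0\subset\dots\subset F_n=P,\qquad \dim F_k=k,
\]
whose affine hulls $A_k$ have algebraic equations. We call
$k\in\{0,\dots,n-1\}$ \emph{critical} if there is a $\sigma\in\Gamma$ such that
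$\sigma A_{k-1}$ and $\sigma A_k$ are real and
\[
 \dim(P\cap\sigma A_{k-1})=k-1,\qquad \dim(P\cap\sigma A_k)<k .
\]

\begin{lemma}\label{lem:critical}
If $c$ indices are critical, then every rational representation of $P$ has at
least $n+c$ polynomials.
\end{lemma}

\begin{proof}
Let $P=\Pol(\pp_1,\dots,\pp_N)$ with rational $\pp_i$. Let $J_k$ be the set of
all $i$ such that $\pp_i$ vanishes identically on $A_k$, so that
$J_{-1}=\{1,\dots,N\}$. The sets $D_k=J_{k-1}\setminus J_k$, $0\le k\le n$, are
disjoint. As $\pp_i$ is rational, it vanishes on $A_k$ if and only if it
vanishes on $\sigma A_k$.

Let $k\ge1$ and let $z$ be a generic point of $F_{k-1}$. Then $\pp_i(z)>0$ for
$i\notin J_{k-1}$. Near $z$, the set $P\cap A_k$ is a halfspace of $A_k$, and it
is described by the $\pp_i$ with $i\in D_k$. Hence $|D_k|\ge1$.

Suppose that $k\ge1$ is critical and $D_k=\{i\}$. Then $\pp_i|_{A_k}$ changes
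sign at $z$, so it vanishes to odd order along the hyperplane $A_{k-1}$ of
$A_k$. Conjugation preserves this order, so $\pp_i|_{\sigma A_k}$ vanishes to
odd order along $\sigma A_{k-1}$. The set $P\cap\sigma A_{k-1}$ is Zariski
dense in $\sigma A_{k-1}$. At a generic point $z'$ of it, $\pp_i|_{\sigma A_k}$
changes sign, and each of the other polynomials is either positive at $z'$ or
identically zero on $\sigma A_k$. Thus $P$ contains a non-empty open subset of
$\sigma A_k$, a contradiction. Hence $|D_k|\ge2$.

Finally, if $0$ is critical, then $\sigma A_0$ is a real point outside $P$ at
which all $\pp_i$ with $i\in J_0$ vanish. Hence $|D_0|\ge1$. Adding up gives
$N\ge n+c$.
\end{proof}

We shall use the following observation from \cite{Ber}: real numbers
$y_1,\dots,y_r$ are all non-negative if and only if their elementary symmetric
functions are. Indeed, in the latter case $\prod(t+y_i)$ has no positive root.
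It follows that a finite $\Gamma$-invariant set of real affine functions with
algebraic coefficients defines a polyhedron with a rational representation.

\begin{proposition}\label{prop:example}
For every $n\ge1$ there are an $n$-dimensional simplex $S$ and an
$n$-dimensional simplicial cone $C$ with apex at the origin that have rational
representations and satisfy $\sq(S)\ge2n$ and $\sq(C)\ge2n-1$.
\end{proposition}

\begin{proof}
Take $l_0,\dots,l_n$ from \eqref{eq:horner} and put $Q=\Pol(l_1,\dots,l_n)$.
This is a translate of a simplicial cone. Choose $u\in\QQ^n$ in the interior of
the cone spanned by the gradients of $l_1,\dots,l_n$, and a large integer
$\beta$. Then $S=\{x\in Q:u\cdot x\le\beta\}$ is an $n$-dimensional simplex.

For every $\sigma\in\Gamma$ we have $0\le\alpha_k\le\sigma\alpha_k$ and
\[
 \sigma l_k-l_k=(\sigma\alpha_k)(\sigma l_{k-1}-l_{k-1})
 +(\sigma\alpha_k-\alpha_k)\,l_{k-1}.
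\]
By induction, $\sigma l_k\ge l_k\ge0$ on $Q$. So $Q$ is also defined by the set
of all conjugates of $l_1,\dots,l_n$, and hence $Q$ and $S$ have rational
representations.

Consider the flag of faces $F_k=S\cap A_k$, where
$A_k=\{l_{k+1}=\dots=l_n=0\}$. Note that $A_{-1}=\emptyset$ because $l_0=1$.
Given $0\le k\le n-1$, let $\sigma$ change the sign of $\sqrt{q_{k+1}}$ and fix
the other square roots. Then $\sigma l_j=l_j$ for $j\le k$, and
\[
 \sigma l_j=l_j+c_j\,l_k,\qquad
 c_j=2\sqrt{q_{k+1}}\;\alpha_{k+2}\cdots\alpha_j>0,\qquad\text{for }j>k .
\]
Therefore $\sigma A_{k-1}=A_{k-1}$ and $S\cap\sigma A_k=F_{k-1}$. Thus all $n$
indices are critical, and Lemma \ref{lem:critical} gives $\sq(S)\ge2n$.

For the cone, replace $\alpha_1$ by $0$ and let $C=Q$. The $l_k$ with $k\ge1$
are now linear forms, and the same argument shows that $1,\dots,n-1$ are
critical.
\end{proof}

\begin{remark}\label{rem:quadratic}
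A single square root already costs a constant factor. Take $\alpha_k=2-\sqrt2$
for odd $k$ and $\alpha_k=0$ for even $k$. The resulting simplex still has a
rational representation. For even $k\le n-1$ the space $A_{k-1}$ is defined
over $\QQ$, and $\sqrt2\mapsto-\sqrt2$ shows that $k$ is critical. So this
simplex, which is defined over $\QQ(\sqrt2)$, needs at least $\lceil3n/2\rceil$
rational polynomials.
\end{remark}

We turn to condition (G). From now on cones live in $\R^{n+1}$, $n\ge1$, with
coordinates $x_0,\dots,x_n$. Let
\begin{equation}\label{eq:cone}
 C=\{x\in\R^{n+1}:l_i(x)\ge0,\ 1\le i\le m\},\qquad m\ge1,
\end{equation}
be an irredundant description of a full-dimensional cone by linear forms. We do
not assume that $C$ is pointed. With $I(x)=\{i:l_i(x)=0\}$, the relation
$a\in F_C(b)$ for $a,b\in C$ means $I(b)\subset I(a)$.

\begin{lemma}\label{lem:necessary}
Suppose that there are rational polynomials $\pp_1,\dots,\pp_N$ such that $C$
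and $\Pol(\pp_1,\dots,\pp_N)$ agree outside the hyperplane $x_0=0$. Then $C$
satisfies {\rm(G)}.
\end{lemma}

\begin{proof}
A facet hyperplane other than $x_0=0$ lies in the zero set of a non-zero
$\pp_j$. So it is given by a linear factor of a rational polynomial and has an
algebraic equation.

Now let $a,b,\sigma a,\sigma b\in C$ and $I(b)\subset I(a)$, and suppose that
$l_i(\sigma b)=0<l_i(\sigma a)$ for some $i$. Take a rational interior point
$c$ of $C$ with $c_0\ne0$, and consider the curves
\[
 \gamma(t)=b+ta+t^2c,\qquad \gamma'(t)=\sigma b+t\,\sigma a+t^2c .
\]
For small $t\neq0$ both avoid the hyperplane $x_0=0$, the point $\gamma(t)$
lies in $C$, and $\gamma'(t)$ lies in $C$ if and only if $t>0$. Hence one of
the polynomials $\pp_j(\gamma'(t))$ has a zero of odd order at $t=0$. So does
its conjugate $\pp_j(\gamma(t))$. The latter therefore changes sign, which
contradicts $\gamma(t)\in C$.
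\end{proof}

To apply (G) we need points whose position is prescribed before and after
conjugation.

\begin{lemma}\label{lem:weak}
Let $A$ be an affine subspace with algebraic equations such that $A$ and
$\sigma A$ are real. Let $U\subset A$ and $U'\subset\sigma A$ be non-empty
relatively open sets of real points, with $U=U'$ if $\sigma A=A$. Then there is
an algebraic point $b\in U$ with $\sigma b\in U'$.
\end{lemma}

\begin{proof}
Let $L$ be the number field generated by the coefficients of the equations of
$A$ in reduced row echelon form. Then $L$ and $\sigma L$ lie in $\R$, and $A$
has an affine parametrisation over $L$. If $\sigma A=A$, then $\sigma$ fixes
$L$, and any point of $U$ with coordinates in $L$ will do. Otherwise the
identity and $\sigma$ are distinct real embeddings of $L$. By weak
approximation, $\{(\lambda,\sigma\lambda):\lambda\in L\}$ is dense in $\R^2$,
and we choose the parameters of $b$ accordingly.
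\end{proof}

\section{Approximating cones over the rationals}

In this section and the next, $C$ is the cone \eqref{eq:cone}, and the
\emph{facet forms} $l_i$ have algebraic coefficients. Let
$\Sigma\subset\R^{n+1}$ be the unit sphere and
\[
 K=\Sigma\cap(C\cup-C).
\]
For non-negative functions, $f\asymp g$ on a set $E$ means that
$c^{-1}g\le f\le cg$ on $E$ for some constant $c>0$. For sequences we use the
same symbol if this holds for all large indices.

For a finite set $W$ of complex-valued functions put
$\nrm{W}=\max_{w\in W}|w|$, with $\nrm{\emptyset}=0$. Products of sets are
formed elementwise, so that
\[
 \nrm{VW}=\nrm V\,\nrm W,\qquad \nrm{V\cup W}=\max\{\nrm V,\nrm W\}.
\]
If $W$ is a finite $\Gamma$-invariant set of polynomials over $\Qbar$, then by
Galois descent its linear span has a basis $w=(w_1,\dots,w_r)$ of rational
polynomials. For the Euclidean norm we then have $|w|\asymp\nrm W$ on
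$\R^{n+1}$.

The next lemma is our source of rational polynomials. It says that the sign of
a polynomial descends to $\QQ$ as soon as its order of magnitude does.

\begin{lemma}\label{lem:descent}
Let $E\subset\Sigma$, let $f$ be a polynomial with real algebraic coefficients,
and let $W$ be a finite $\Gamma$-invariant set of polynomials over $\Qbar$. If
$\nrm W>0$ and $|f|\asymp\nrm W$ on $E$, then some rational polynomial has the
same sign as $f$ at every point of $E$.
\end{lemma}

\begin{proof}
Let $f=f_1,f_2,\dots,f_D$ be the distinct conjugates of $f$. Put
\[
 V=\prod_{h=2}^D\bigl(W\cup\{f_h\}\bigr),\qquad U=\bigl(W\cup\{f\}\bigr)V,
\]
where an empty product is $\{1\}$. The set $U$ is $\Gamma$-invariant, and
$\nrm U\asymp\nrm W\,\nrm V>0$ on $E$. Let $w=(w_a)$ and $u=(u_b)$ be rational
bases of the spans of $W$ and $U$. The map
\[
 y(x)=\bigl(u_b(x)u_{b'}(x)/|u(x)|^2\bigr)_{b,b'}
\]
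is bounded on $E$. Let $Y$ be the closure of $y(E)$.

For $v\in V$ the polynomials $fv$ and $w_av$ lie in the span of $U$. Hence
there are real linear forms $L$ and $L_a$ such that on $E$
\[
 L(y)=\frac{|w|^2}{|u|^2}\sum_{v\in V}|v|^2,\qquad
 L_a(y)=\frac{f\,w_a}{|u|^2}\sum_{v\in V}|v|^2 .
\]
We have $L(y)\asymp1$ on $E$, so $L_a/L$ is continuous on the compact set $Y$.
By the Weierstrass theorem it can be approximated uniformly on $Y$, up to any
$\delta>0$, by a rational polynomial $g_a$. Since
$\sum_a w_aL_a(y)/L(y)=f$, we obtain on $E$
\[
 \Bigl|\sum_a w_a\,g_a(y)-f\Bigr|\le\delta\sum_a|w_a|<|f|
\]
if $\delta$ is small. Multiplying $\sum_a w_ag_a(y)$ by a high power of $|u|^2$
gives the required polynomial.
\end{proof}

Let $\Lambda$ consist of the coordinates $x_0,\dots,x_n$ and all conjugates of
$l_1,\dots,l_m$. A \emph{flat} is a subspace of $\CC^{n+1}$ cut out by a subset
of $\Lambda$. In particular $\{0\}$ and $\CC^{n+1}$ are flats, and $\Gamma$
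permutes the flats. For a flat $A$ let
\begin{gather*}
 \Lambda_A=\{l\in\Lambda:l|_A=0\},\qquad I_A=\{i:l_i\in\Lambda_A\},\qquad
 \omega_A=\prod_{l\in\Lambda\setminus\Lambda_A}l,\\
 A^\circ=\{x\in\Sigma\cap A:\omega_A(x)\ne0\}.
\end{gather*}
The sets $A^\circ$ partition $\Sigma$: a point $x$ lies in $B^\circ$, where $B$
is the smallest flat containing $x$. This flat is real, since $\Lambda$ is
closed under complex conjugation. On $B^\circ$ the polynomial $\omega_A$ has no
zeros if $A\subset B$, and it vanishes identically otherwise.

Let $Z_d$ be the set of points of $\Sigma$ that lie on a flat of dimension at
most $d$. Thus $Z_0=\emptyset$ and $Z_{n+1}=\Sigma$. Let $z_d$ be the sum of
the squares of a rational basis of the span of $\{\omega_A:\dim A>d\}$. Then
$z_d$ is a non-negative rational polynomial whose zero set on $\Sigma$ is
$Z_d$.

Our compactness arguments use the following normal form for sequences. It is an
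elementary substitute for the wonderful model of the arrangement $\Lambda$ of
De Concini and Procesi \cite{DP}.

\begin{lemma}\label{lem:flag}
Every sequence in $\Sigma$ has a subsequence $(x_\nu)$ for which there are real
flats $\{0\}=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_s$, real vectors
$v_h\in A_h$ and positive numbers $t_h=t_h(\nu)$, $1\le h\le s$, such that
$x_\nu\in A_s^\circ$, $t_{h+1}/t_h\to0$, and
\[
 l(x_\nu)/t_h\to l(v_h)\ne0\qquad\text{for all }
 l\in\Lambda_{A_{h-1}}\setminus\Lambda_{A_h}.
\]
\end{lemma}

\begin{proof}
We may assume that all $x_\nu$ lie in one set $B^\circ$. Suppose that the real
flat $A_{h-1}\subsetneq B$ has been defined. Let $y_\nu$ be the component of
$x_\nu$ orthogonal to $A_{h-1}$, and $t_h=|y_\nu|>0$. Pass to a subsequence
such that $y_\nu/t_h$ converges, say to $v_h$. Let $A_h$ be the smallest flat
containing $A_{h-1}$ and $v_h$. It is real, and
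$A_{h-1}\subsetneq A_h\subset B$. For $l\in\Lambda_{A_{h-1}}$ we have
$l(x_\nu)/t_h\to l(v_h)$, and this limit is zero if and only if
$l\in\Lambda_{A_h}$. Moreover, $t_{h+1}/t_h$ is the distance from $y_\nu/t_h$
to $A_h$, which tends to $0$. The process stops when $A_h=B$.
\end{proof}

We call such a subsequence \emph{flagged}. We call $A_0,\dots,A_s$ its
\emph{flag} and $\Lambda_{A_{h-1}}\setminus\Lambda_{A_h}$ its $h$-th
\emph{block}. Note that $s\le n+1$.

For $\varepsilon>0$ define the compact set
\[
 S_\varepsilon=\bigl\{x\in\Sigma:
 l_i(x)l_{i'}(x)+\varepsilon\bigl(l_i(x)^2+l_{i'}(x)^2\bigr)\ge0
 \text{ for all }i,i'\bigr\}.
\]
It contains $K$ and shrinks as $\varepsilon$ decreases. At a point of
$S_\varepsilon$, facet forms of opposite sign have very different sizes:
\begin{equation}\label{eq:gap}
 l_i(x)l_{i'}(x)<0\ \text{ and }\ |l_i(x)|\le|l_{i'}(x)|
 \quad\Longrightarrow\quad |l_i(x)|\le2\varepsilon|l_{i'}(x)|.
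\end{equation}

The first family of polynomials plays the role of the approximating cones in
\cite[Section 2]{BGH}. Like those, it is built from the power sums of
\cite[Lemma 2.6]{GH}.

\begin{proposition}\label{prop:even}
For every $\varepsilon>0$ there are even rational polynomials
$\pe_0,\dots,\pe_{n-1}$ such that
\[
 K\subset\Sigma\cap\Pol(\pe_0,\dots,\pe_{n-1})\subset S_\varepsilon .
\]
\end{proposition}

\begin{proof}
For a flat $A$ put $N_A=\sum_{l\in\Lambda_A}|l|^2$. On $\R^{n+1}$ this is a
polynomial with real algebraic coefficients. Let $\Phi_j$ be the set of all
functions
\[
 \varphi=l_il_{i'}/N_A,\qquad \dim A=j,\quad i,i'\in I_A,\quad i\ne i'.
\]
Distinct facet forms are linearly independent, so $\Phi_j$ is empty for
$j\ge n$. Each $\varphi\in\Phi_j$ maps $\Sigma\setminus Z_j$ into $[-1,1]$ and
$K\setminus Z_j$ into $[0,1]$. For $c>0$ let
\[
 E_j(c)=\{x\in\Sigma\setminus Z_j:\varphi(x)\le-2c
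 \text{ for some }\varphi\in\Phi_j\}.
\]

We claim that the sets $E_0(c),\dots,E_{n-1}(c)$ cover
$\Sigma\setminus S_\varepsilon$ for some rational $c>0$. If not, there is a
flagged sequence $x_\nu\notin S_\varepsilon$ with
$x_\nu\notin\bigcup_jE_j(c_\nu)$ and $c_\nu\to0$. We may assume that one pair
$i\ne i'$ violates the inequality defining $S_\varepsilon$ at every $x_\nu$.
Then $l_i(x_\nu)$ and $l_{i'}(x_\nu)$ have opposite signs and comparable sizes.
So the two forms lie in the same block, say the $h$-th, and
$l_i(v_h)l_{i'}(v_h)<0$. Put $A=A_{h-1}$ and $j=\dim A$. Then $x_\nu\notin Z_j$
and $N_A(x_\nu)\asymp t_h^2$. Hence $l_il_{i'}/N_A$ stays below a negative
constant along the sequence, a contradiction.

Fix such a $c$, and fix $j\le n-1$. For a large integer $M$ the function
\[
 F=1-\sum_{\varphi\in\Phi_j}\Bigl(\frac{1-\varphi}{1+c}\Bigr)^{2M}
\]
is at least $1/2$ on $K\setminus Z_j$ and at most $-1$ on $E_j(c)$. It is also
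bounded. So Lemma \ref{lem:descent} applies on
$E=(K\setminus Z_j)\cup E_j(c)$, with
\[
 f=F\prod_{\dim A=j}N_A^{2M},\qquad W=\prod_{\dim A=j}\Lambda_A^{4M}.
\]
It gives a rational polynomial $g$ that is positive on $K\setminus Z_j$ and
negative on $E_j(c)$. Both sets are symmetric about the origin. Hence the even
part $\pe_j$ of $z_jg$ is non-negative on $K$ and negative on $E_j(c)$.
\end{proof}

\section{Pasting polynomial inequalities}

Until the end of the proof of Theorem \ref{thm:cone} we assume that $C$
satisfies (G). It remains to cut off the points of $S_\varepsilon\setminus K$.
We first record what (G) means for flats.

Call a flat $A$ \emph{full} if it is spanned by $C\cap A$. A full flat is real,
and $I(b)=I_A$ for every $b$ in the relative interior of $C\cap A$. For flats
$A,A'$ write $A\sim A'$ if there is a $\sigma\in\Gamma$ such that $\sigma A$
and $\sigma A'$ are full, one of them contains the other, and
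$I_{\sigma A}=I_{\sigma A'}$. This relation is symmetric and
$\Gamma$-invariant. We do not need it to be transitive.

\begin{lemma}\label{lem:sim}
For full flats $A\subset A'$ we have $A\sim A'$ if and only if $I_A=I_{A'}$.
\end{lemma}

\begin{proof}
If $I_A=I_{A'}$, take $\sigma=\mathrm{id}$. Conversely, let $\sigma$ be as in
the definition. By Lemma \ref{lem:weak} there is an algebraic point $b$ in the
relative interior of $C\cap A$ such that $\sigma b$ lies in the relative
interior of $C\cap\sigma A$. Choose $a$ in the same way for $A'$. Then
$I(\sigma b)=I(\sigma a)$. Applying (G) to these two points and $\sigma^{-1}$
gives $I_A=I(b)\subset I(a)=I_{A'}$. The reverse inclusion follows from
$A\subset A'$.
\end{proof}

Let $A\subset B$ be flats. On $B^\circ$ we define
\begin{gather*}
 r_A=\max_{l\in\Lambda_A,\ l'\in\Lambda\setminus\Lambda_A}
 \Bigl|\frac{l}{l'}\Bigr|,\qquad
 R_A=\Biggl(\,\sum_{l\in\Lambda_A,\ l'\in\Lambda\setminus\Lambda_A}
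 \Bigl|\frac{l}{l'}\Bigr|^2\Biggr)^{n},\\
 \mu_A=\Bigl(\sum_{i\in I_A}l_i\Bigr)\Bigl(\sum_{i\notin I_A}\frac1{l_i}\Bigr),
\end{gather*}
where empty sums and maxima are $0$. If $A\not\subset B$, we put $r_A=\infty$
on $B^\circ$. On $B^\circ$ we have $r_A=0$ exactly when $A=\{0\}$ or $A=B$.
Wherever $r_A$ is finite,
\begin{equation}\label{eq:sizes}
 R_A\ge r_A^{2n},\qquad R_A\asymp r_A^{2n},\qquad |\mu_A|\le m^2r_A,
\end{equation}
and $\mu_A\ge0$ at points of $K$. If $A,A'\subset B$ are distinct flats of the
same dimension, there are forms $l\in\Lambda_A\setminus\Lambda_{A'}$ and
$l'\in\Lambda_{A'}\setminus\Lambda_A$. Hence
\begin{equation}\label{eq:incomparable}
 r_A\,r_{A'}\ge1\quad\text{on }B^\circ .
\end{equation}
Along a flagged sequence we have
\begin{equation}\label{eq:rflag}
 \begin{gathered}
 r_{A_0}=r_{A_s}=0,\qquad r_{A_h}\asymp t_{h+1}/t_h\quad(0<h<s),\\
 \liminf r_A>0\quad\text{if $A$ is not in the flag}.
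 \end{gathered}
\end{equation}
To see the last statement, suppose that $\liminf r_A=0$. Then $A\subset A_s$,
and every form in $\Lambda_A\setminus\Lambda_{A_s}$ lies in a later block than
every form outside $\Lambda_A$. So $\Lambda_A=\Lambda_{A_h}$ for some $h$.

\begin{lemma}\label{lem:eta}
There is an $\eta\in(0,1/(4m^2)]$ with the following property: if $x\in S_\eta$
and $r_A(x)\le\eta$, then $A$ is full.
\end{lemma}

\begin{proof}
Otherwise there are a flat $A$ that is not full and a flagged sequence
$x_\nu\in S_{\varepsilon_\nu}$ with $\varepsilon_\nu\to0$ and
$r_A(x_\nu)\to0$. By \eqref{eq:rflag}, $A=A_g$ for some $g$. Since
$\varepsilon_\nu\to0$, all facet forms in the $h$-th block have the same sign
$\tau_h$ at $v_h$. Put $\tau_h=1$ if this block contains no facet form. For
small $\theta>0$, every facet form that does not vanish on $A_g$ is positive at
the point $\sum_{h\le g}\tau_h\theta^hv_h\in A_g$. So $C$ contains a
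neighbourhood of this point in the real space $A_g$, and $A_g$ is full, a
contradiction.
\end{proof}

We fix this $\eta$. By \eqref{eq:gap} and $\eta\le1/(4m)$, there is no serious
cancellation on $S_\eta$ in the two sums that make up $\mu_A$:
\begin{equation}\label{eq:nocancel}
 \Bigl|\sum_{i\in I_A}l_i\Bigr|\ge\frac12\max_{i\in I_A}|l_i|,\qquad
 \Bigl|\sum_{i\notin I_A}\frac1{l_i}\Bigr|\ge
 \frac12\max_{i\notin I_A}\frac1{|l_i|}.
\end{equation}

\begin{definition}\label{def:T}
For a flat $A$ and for $1\le j\le n$ put
\[
 T_A=\{x\in S_\eta: 0<r_A(x)\le\eta,\ \mu_A(x)\le-2R_A(x)\},\qquad
 T_j=\bigcup_{\dim A=j}T_A .
\]
\end{definition}

The set $T_j$ is semi-algebraic and symmetric about the origin, and it is
disjoint from $K$ and from $Z_j$. Furthermore,
\begin{equation}\label{eq:compact}
 T_j\cup Z_j\ \text{ is compact}.
\end{equation}
Indeed, let $x$ be a limit of points of $T_A$. If a form outside $\Lambda_A$
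vanishes at $x$, then $r_A\le\eta$ forces all forms in $\Lambda_A$ to vanish at
$x$, and so $x\in A$. Otherwise $r_A$, $R_A$ and $\mu_A$ are continuous at $x$,
and either $x\in T_A$ or $r_A(x)=0$. In the last case again $x\in A$.

\begin{lemma}\label{lem:cover}
There is an $\varepsilon\in(0,\eta]$ such that
$S_\varepsilon\setminus K\subset T_1\cup\dots\cup T_n$.
\end{lemma}

\begin{proof}
Otherwise there is a flagged sequence $x_\nu\in S_{\varepsilon_\nu}\setminus K$
with $\eta\ge\varepsilon_\nu\to0$ that avoids all $T_j$. As in the proof of
Lemma \ref{lem:eta}, the facet forms in the $h$-th block have a common sign
$\tau_h$ at $v_h$, and hence at $x_\nu$ for large $\nu$. Since
$x_\nu\notin\pm C$, there are $p<q$ such that the blocks $p$ and $q$ contain
facet forms, the blocks strictly between them do not, and $\tau_p=-\tau_q$.

After passing to a subsequence, there is an $h\in\{p,\dots,q-1\}$ for which
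$t_{h+1}/t_h$ is smallest for all $\nu$. Put $A=A_h$, so that
$1\le\dim A\le n$. By \eqref{eq:rflag}, $0<r_A\asymp t_{h+1}/t_h\to0$. The first
sum in $\mu_A$ is dominated by block $q$ and the second by block $p$. Therefore
$\mu_A\,t_p/t_q$ has a negative limit. As $q-p\le n$, we have
\[
 \frac{t_q}{t_p}=\prod_{g=p}^{q-1}\frac{t_{g+1}}{t_g}
 \ge\Bigl(\frac{t_{h+1}}{t_h}\Bigr)^{n}\asymp r_A^{\,n},
\]
whereas $R_A\asymp r_A^{2n}$. So $x_\nu\in T_A$ for large $\nu$, a
contradiction.
\end{proof}

We now separate $K$ from $T_j$ by one rational polynomial. The natural
candidate is the product of the functions $\mu_A+R_A$ over the $j$-dimensional
flats. It is not $\Gamma$-invariant, because $\mu_A$ involves only facet forms.
The key point is that on each set $B^\circ$ its order of magnitude is given by
an invariant expression. For flats $A\subset B$ define on $B^\circ$
\[
 \gamma_{A,B}=\max\Bigl\{r_A^{2n},\
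 \prod_{A'\subset B,\ A'\sim A}\min\{1,r_{A'}\}\Bigr\}.
\]

\begin{lemma}\label{lem:gauge}
Let $A\subset B$ be flats with $1\le j=\dim A<\dim B$. On
$(K\cup T_j)\cap B^\circ$ we have
\[
 |\mu_A+R_A|\asymp\gamma_{A,B}>0 ,
\]
and $\mu_A+R_A$ is negative exactly at the points of $T_A$.
\end{lemma}

\begin{proof}
On $B^\circ$ we have $r_A>0$, so $R_A$ and $\gamma_{A,B}$ are positive. On $K$
we have $\mu_A\ge0$, and on $T_A$ we have $\mu_A\le-2R_A$. Now let
$A'\ne A$ be another $j$-dimensional flat. On $T_{A'}\cap B^\circ$ we have
$r_A\ge1/\eta\ge4m^2$ by \eqref{eq:incomparable}, and so $|\mu_A|\le R_A/4$ by
\eqref{eq:sizes}. This proves the statement about the sign. It also shows that
$|\mu_A+R_A|\asymp|\mu_A|+R_A$ on $(K\cup T_j)\cap B^\circ$.

It now suffices to prove $|\mu_A|+R_A\asymp\gamma_{A,B}$ on
$S_\eta\cap B^\circ$. By Lemma \ref{lem:flag} it is enough to do so along every
flagged sequence in this set. If $A$ is not in the flag, then $r_A$ is bounded
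away from $0$, and both sides are comparable to $r_A^{2n}$ by
\eqref{eq:sizes}.

Suppose that $A$ is in the flag. By \eqref{eq:rflag} and Lemma \ref{lem:eta},
all flats of the flag are full. By Lemma \ref{lem:sim}, $A_g\sim A$ holds if
and only if $I_{A_g}=I_A$. These indices $g$ form an interval
$\{p,\dots,q-1\}$. Flats outside the flag contribute factors comparable to $1$
to the product in $\gamma_{A,B}$. So it remains to show that
\[
 |\mu_A|\asymp\prod_{g=p}^{q-1}r_{A_g}.
\]
If $p=0$, then $I_A=\{1,\dots,m\}$, and if $q-1=s$, then $I_A=I_B$. In either
case both sides vanish. Otherwise the blocks $p$ and $q$ contain facet forms
and the blocks between them do not. Then \eqref{eq:nocancel} and
\eqref{eq:rflag} show that both sides are comparable to $t_q/t_p$.
\end{proof}

\begin{lemma}\label{lem:stratum}
Let $1\le j<d\le n+1$. There is a rational polynomial $g_d$ that is positive on
$K\cap(Z_d\setminus Z_{d-1})$ and negative on $T_j\cap(Z_d\setminus Z_{d-1})$.
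\end{lemma}

\begin{proof}
Fix a $d$-dimensional flat $B$. For flats $A\subset B$ consider the sets of
rational functions
\[
 M_A=\{l/l':l\in\Lambda_A\setminus\Lambda_B,\
 l'\in\Lambda\setminus\Lambda_A\},\qquad M_A^+=M_A\cup\{1\}.
\]
On $B^\circ$ we have $r_A=\nrm{M_A}$ and
$\min\{1,r_A\}=\nrm{M_A}/\nrm{M_A^+}$. With $A'$ running over the flats
contained in $B$, put
\[
 D_B=\prod_{A'}M_{A'}^+,\qquad
 V_{A,B}=M_A^{2n}D_B\ \cup\
 \prod_{A'\sim A}M_{A'}\prod_{A'\not\sim A}M_{A'}^+ .
\]
Then $\nrm{V_{A,B}}=\nrm{D_B}\,\gamma_{A,B}$ on $B^\circ$. Define
\[
 W_B=\prod_{A\subset B,\ \dim A=j}D_BV_{A,B}.
\]
Since $\Lambda$ and $\sim$ are $\Gamma$-invariant, $\sigma W_B=W_{\sigma B}$ for
all $\sigma\in\Gamma$. If $B$ is real, put also
\[
 f_B=\prod_{A\subset B,\ \dim A=j}
 \Bigl((\mu_A+R_A)\sum_{v\in D_B}|v|^2\Bigr).
\]
Writing $|l|^2=l\bar l$, we see that $f_B$ is a rational function with real
algebraic coefficients whose denominator divides a power of $\omega_B$.

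By Lemma \ref{lem:gauge}, $|f_B|\asymp\nrm{W_B}>0$ on
$(K\cup T_j)\cap B^\circ$, and $f_B>0$ on $K\cap B^\circ$. By
\eqref{eq:incomparable}, a point of $T_j\cap B^\circ$ lies in $T_A$ for exactly
one $j$-dimensional flat $A$, and $A\subset B$. Hence $f_B<0$ on
$T_j\cap B^\circ$.

Choose an even number $M$ so large that, for all $d$-dimensional flats $B$, the
elements of $\omega_B^MW_B$ are polynomials divisible by $\omega_B$, and so is
$\omega_B^Mf_B$ if $B$ is real. Put
\[
 f=\sum_{\dim B=d,\ B\text{ real}}\omega_B^M\,f_B,\qquad
 W=\bigcup_{\dim B=d}\omega_B^M\,W_B .
\]
The polynomial $f$ has real algebraic coefficients, and $W$ is
$\Gamma$-invariant. The set $Z_d\setminus Z_{d-1}$ is the union of the sets
$B^\circ$ for the real $d$-dimensional flats $B$. On $B^\circ$ we have
$\omega_B^M>0$, and the terms that belong to other flats vanish. So Lemma
\ref{lem:descent} applies with $E=(K\cup T_j)\cap(Z_d\setminus Z_{d-1})$ and
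gives $g_d$.
\end{proof}

The polynomials $g_d$ are combined by the pasting argument that is customary in
the theory of Br\"ocker and Scheiderer (cf.\ \cite{Bro91} and
\cite[Section 2]{AB}). It rests on the \L ojasiewicz inequality
\cite[Corollary 2.6.7]{BCR}: if $f$ and $g$ are polynomials, $Y$ is a compact
semi-algebraic set, and $g$ vanishes at all zeros of $f$ in $Y$, then
$|g|^M\le c|f|$ on $Y$ for some positive integers $M$ and $c$.

\begin{proposition}\label{prop:odd}
For $1\le j\le n$ there is an even rational polynomial $\po_j$ that is
non-negative on $K$ and negative on $T_j$.
\end{proposition}

\begin{proof}
For $d=n+1,n,\dots,j+1$ we construct a rational polynomial $h_d$ that vanishes
on $Z_{d-1}$, is positive on $K\setminus Z_{d-1}$, and is negative on
$T_j\setminus Z_{d-1}$. We start with $h_{n+1}=z_ng_{n+1}$. Suppose that $d>j$
and that $h_{d+1}$ has been found. By \eqref{eq:compact} the semi-algebraic set
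\[
 Y=\bigl(K\cap\{g_d\le0\}\bigr)\cup\bigl((T_j\cup Z_j)\cap\{g_d\ge0\}\bigr)
\]
is compact. The zeros of $h_{d+1}$ in $Y$ lie in $Z_d$. By Lemma
\ref{lem:stratum} and $Z_j\subset Z_{d-1}$, the set $Y$ does not meet
$Z_d\setminus Z_{d-1}$, so these zeros lie in $Z_{d-1}$. As $g_d$ is bounded on
$Y$, the \L ojasiewicz inequality gives positive integers $M$ and $c$ with
$z_{d-1}^M|g_d|\le c\,|h_{d+1}|$ on $Y$. Put
\[
 h_d=2c\,h_{d+1}+z_{d-1}^M\,g_d .
\]
This polynomial vanishes on $Z_{d-1}$. Let
$x\in(K\cup T_j)\setminus Z_{d-1}$. If $x\notin Y$, the second summand has the
required sign, and the first has that sign or is zero. If $x\in Y$, the first
summand has the required sign and dominates the second. This completes the
induction.

Since $T_j\cap Z_j=\emptyset$, the polynomial $h_{j+1}$ is non-negative on $K$
and negative on $T_j$. Both sets are symmetric, so we may take its even part as
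$\po_j$.
\end{proof}

\begin{theorem}\label{thm:cone}
Let $C\subset\R^{n+1}$, $n\ge1$, be a full-dimensional polyhedral cone as in
\eqref{eq:cone} that satisfies {\rm(G)}. Then $C\cup-C$ has a rational
representation by $2n$ homogeneous polynomials of even degree.
\end{theorem}

\begin{proof}
Take $\varepsilon$ from Lemma \ref{lem:cover}. By Propositions \ref{prop:even}
and \ref{prop:odd},
\[
 K=\Sigma\cap\Pol(\pe_0,\dots,\pe_{n-1},\po_1,\dots,\po_n).
\]
All these polynomials are even. Multiplying their monomials by suitable powers
of $x_0^2+\dots+x_n^2$ makes them homogeneous of positive even degree and does
not change their values on $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $P=\Pol(\pp_1,\dots,\pp_N)$ with rational $\pp_i$, and let
$C\subset\R^{n+1}$ be the closure of the cone over $\{1\}\times P$. Outside the
hyperplane $x_0=0$, the cone $C$ is described by $x_0\ge0$ and the
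homogenisations of the $\pp_i$. So it satisfies (G) by Lemma
\ref{lem:necessary}. Setting $x_0=1$ in the polynomials of Theorem
\ref{thm:cone} gives a rational representation of $P$ by $2n$ polynomials.

Now let $P\subset\R^n$ be a pointed cone. The case $n=1$ is trivial. For
$n\ge2$ we apply Lemma \ref{lem:necessary} and Theorem \ref{thm:cone} to $P$
itself, and obtain $2n-2$ rational polynomials describing $P\cup-P$. It remains
to add a rational linear form that is positive on $P\setminus\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Combine Proposition \ref{prop:example} and Theorem \ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Let $C$ be the cone over $\{1\}\times P$. Since $P$ is bounded, the non-zero
points of $C$ have $x_0>0$, and dividing by $x_0$ commutes with conjugation.
The implication in (G) is trivial for $C$ if $a=0$ or $b=0$. Hence $P$
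satisfies (G) if and only if $C$ does. The assertion now follows from Lemma
\ref{lem:necessary} and Theorem \ref{thm:cone}, as in the proof of Theorem
\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:totally}]
Let $a$ be a rational interior point of $P$. Normalise the affine functions
defining the facets so that they take the value $1$ at $a$. Their conjugates
are real and also take the value $1$ at $a$. If no conjugate hyperplane meets
the interior of $P$, all conjugates are non-negative on $P$, and the
observation preceding Proposition \ref{prop:example} gives a rational
representation.

Conversely, let $H$ be a facet hyperplane such that $\sigma H$ meets the
interior of $P$. Then $\sigma H\ne H$. By Lemma \ref{lem:weak} there is an
algebraic point $b\in P\cap H$ such that $\sigma b$ is an interior point of
$P$. Now $a\in F_P(\sigma b)$ but $\sigma^{-1}a=a\notin F_P(b)$, so (G) fails.
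\end{proof}

\begin{remark}
Every value between $n$ and $2n$ occurs. For $0\le r\le n$ let $S_r$ be the
$r$-dimensional simplex of Proposition \ref{prop:example} (a point if $r=0$),
and let $P=S_r\times[0,1]^{n-r}$. Theorem \ref{thm:upper} and the inequalities
$x_i(1-x_i)\ge0$ give $\sq(P)\le2r+(n-r)$. If we extend the flag of
$S_r\times\{0\}$ to a flag of $P$, the indices $0,\dots,r-1$ remain critical.
Hence $\sq(P)=n+r$.
\end{remark}

\section{Outlook}

Over the reals, Averkov and Br\"ocker need only one polynomial for each
dimension of faces. The proof of Lemma \ref{lem:critical} shows why this cannot
be done over the rationals. One polynomial has to change sign where $A_k$
leaves the polytope, and a second one has to remove a conjugate of $A_k$ that
merely touches it. Even the saving that \cite{BGH} obtains at the faces of
codimension two is lost, because the index $n-1$ can be critical. This accounts
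for the difference between their bounds $2n-2$ and $2n-1$ for cones and
polytopes and the bounds $2n-1$ and $2n$ found here.

Irrational data are essential for the lower bound. If the facets are rational,
as for the polytopes of combinatorial optimisation, no index is critical. It
would be interesting to know how the worst case depends on the field of
definition. Our simplex is defined over a field of degree $2^n$, and for
$\QQ(\sqrt2)$ we only know that the worst case lies between $\lceil3n/2\rceil$
and $2n$ (Remark \ref{rem:quadratic}). One may also ask whether the bound of
Lemma \ref{lem:critical}, maximised over all flags, equals $\sq(P)$ for the
polytopes of Corollary \ref{cor:totally} that have a rational representation.

Finally, the proof of Theorem \ref{thm:upper} uses compactness and gives no
bounds on degrees or heights. A representation by $2n$ rational polynomials can
be found by enumerating the candidates and testing each by quantifier
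elimination, but we do not know an efficient construction.

\end{document}
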